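\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inte}{int}

\title{Feedback Stabilization under Constrained Switching:\\
Memory Can Be Stored in the State When Every Mode Is Actuated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For discrete-time switched linear systems under arbitrary switching, controllers with memory are known to stabilize no more systems than static state feedback. We extend this to every shift-invariant constraint on the switching, provided that there are finitely many modes and that no input matrix is zero. An exponentially stabilizing controller that remembers all its observations can then be replaced by a static, piecewise linear, robustly stabilizing feedback, with an arbitrarily small loss in decay rate. Under a distinguishability condition, the same holds for controllers that are also told the past modes. Under generic rank conditions, in dimension at least two, the feedback can be chosen homogeneous of degree one. Examples show that the assumptions on the modes cannot be omitted and that the feedback may have to be discontinuous. As a consequence, every finite family of stabilizable discrete-time linear systems is stabilized by a single static state feedback.
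\end{abstract}

\section{Introduction}

A switched system evolves according to one of several modes, selected at each instant by a switching signal; see \citet{Lib03} for an introduction. We consider the situation in which this signal is external, and a control input has to ensure stability for all the signals that may occur.

Much depends on which signals may occur. If the switching is arbitrary, stabilizability can be characterized through control Lyapunov norms \citep{BMS07,HSL17} or through a hierarchy of linear matrix inequalities \citep{ADG25}. In this setting, \citet{ADG26} proved that memory is not needed: if a controller with access to all past states and modes stabilizes the system, then so does a static homogeneous feedback. Their result covers both the mode-dependent and the mode-independent case, and they ask for more general classes of switched systems in which the equivalence holds.

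In many applications the switching is constrained, for instance by a dwell time, an automaton, or a bound on packet losses \citep{PEDJ16,LA17}. The past of the signal then says something about its future. Accordingly, the synthesis conditions of \citet{LD06} and \citet{ELD14} produce controllers that store a path of modes. The argument of \citet{ADG26} does not apply, because the optimal cost-to-go depends on the past and is no longer a function of the state alone.

The extreme constraint, under which the mode is unknown but constant, gives the problem of simultaneous stabilization. In continuous time, \citet{HD99} obtained non-asymptotic stability by static feedback, and used time-varying feedback to obtain convergence for general finite families of linear systems. In discrete time, \citet{SHW26} showed that every compact family of stabilizable linear systems admits a nonlinear dynamic stabilizer, and exhibited an infinite compact family that admits no static one. These results lead to the following question:

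\emph{When the past of the switching signal restricts its future, does a stabilizing controller have to remember that past?}

We show that it does not, as long as there are finitely many modes and each has a nonzero input matrix. For every shift-invariant constraint, a controller that remembers its observations can be replaced by a static piecewise linear feedback that uses only the current observation. The decay rate is preserved up to an arbitrarily small loss, and stability is robust. In particular, the mode-dependent equivalence of \citet{ADG26} holds for these systems under all such constraints. The mode-independent equivalence, in which the controller with memory is also told the past modes, holds when the modes can be distinguished by probing the system. Homogeneity is recovered under generic rank conditions.

The static feedback stores a finite memory in the state of the plant. We colour small cells of the state space by memory values, and perturb the input so that the next state falls in a cell of the desired colour. The main difficulty is that one perturbation must work for all the modes that might be active. Moreover, the colour of the initial state is meaningless, and the closed loop has to recover from it.

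Several ingredients have a history. Transmitting information through small changes of a control action goes back to work on decentralized control \citep{Bis73,SA74}. Moving a signal into a cell that carries a prescribed label is the principle of random binning \citep{GP80} and of quantization index modulation \citep{CW01}. Restarting a controller periodically on a tree of words is used by \citet{ADG25}. Our contribution is to show that these ideas yield one static law that serves all admissible switching signals and all initial states.

\subsection{Organization and notation}

Section~\ref{sec:prel} defines the systems and the stabilizability notions. Section~\ref{sec:main} contains the main theorem, its consequences, and examples concerning its assumptions. Section~\ref{sec:conc} concludes.

\textbf{Notation:} We write $\N=\{0,1,\dots\}$, $\R^*=\R\setminus\{0\}$ and $\theta^\Z=\{\theta^l\mid l\in\Z\}$. For an alphabet $\Sigma$, the sets of words of length $k$ and of infinite sequences are $\Sigma^k$ and $\Sigma^\omega$. Words are written in chronological order, $|w|$ is the length of $w$, and $\epsilon$ is the empty word. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. A \emph{cone} is a subset of $\R^n\setminus\{0\}$ invariant under multiplication by $\R^*$. Topological terms for cones refer to $\R^n\setminus\{0\}$, so a closed cone meets the unit sphere in a compact set.

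\section{Preliminaries}\label{sec:prel}

\subsection{Definitions and stabilizability notions}

Let $\Sigma$ be a finite alphabet and let $(A_i,B_i)\in\R^{n\times n}\times\R^{n\times m}$ for $i\in\Sigma$. We study
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad \sigma\in\Lambda .
\end{equation}
The \emph{constraint} $\Lambda\subseteq\Sigma^\omega$ is nonempty and \emph{shift-invariant}, that is, $\sigma\in\Lambda$ implies $\sigma(\cdot+1)\in\Lambda$. It need not be closed or be generated by an automaton. A word is \emph{admissible} if it is a prefix of a signal in $\Lambda$. By shift-invariance, every block of consecutive letters of a signal in $\Lambda$ is admissible.

What the controller sees of the current mode is described by a surjective map $\pi:\Sigma\to\Gamma$. We call $\pi(i)$ the \emph{label} of $i$. Two distinct modes with the same label are called \emph{twins}.

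\begin{defn}\label{def:stab}
We consider three classes of controllers, with no regularity requirement.
\begin{enumerate}
\item[(1)] A \emph{static feedback} has the form $u(k)=\Phi(\pi(\sigma(k)),x(k))$.
\item[(2)] In a controller with \emph{observation memory}, $u(k)$ is a function of $x(0),\dots,x(k)$ and of $\pi(\sigma(0)),\dots,\pi(\sigma(k))$.
\item[(3)] In a controller with \emph{full memory}, $u(k)$ may also depend on $\sigma(0),\dots,\sigma(k-1)$.
\end{enumerate}
Controllers are defined on all histories, admissible or not. A controller \emph{achieves the rate} $\gamma\in(0,1)$ if there is $M\ge1$ such that the closed loop satisfies
\begin{equation}\label{eq:ues}
\|x(k)\|\le M\gamma^k\|x(0)\|\qquad\forall x(0)\in\R^n,\ \forall\sigma\in\Lambda,\ \forall k\in\N .
\end{equation}
A static feedback achieves this rate \emph{robustly} if, for some $M$ and some $\delta>0$, \eqref{eq:ues} holds whenever a disturbance $e(k)$ with $\|e(k)\|\le\delta\|x(k)\|$ is added to the right-hand side of \eqref{eq:sys}.
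\end{defn}

\begin{rem}
When $\pi$ is constant (the mode-independent case), we say that \eqref{eq:sys} is IFS if a static feedback achieves some rate, and IFS$_m$ if a controller with full memory does. When $\pi$ is the identity (the mode-dependent case), we write DFS and DFS$_m$. In the latter case classes (2) and (3) coincide. For $\Lambda=\Sigma^\omega$, these are the four notions of \citet{ADG26}.
\end{rem}

\begin{defn}
Let $G=\R^*$, or $G=\theta^\Z$ with $\theta>1$. A static feedback $\Phi$ with $\Phi(\cdot,0)=0$ is \emph{$G$-piecewise linear} if $\R^n\setminus\{0\}$ has a finite partition on whose elements each $\Phi(a,\cdot)$ is linear, and each element is the $G$-orbit of a finite union of bounded polyhedra, defined by strict or weak inequalities.
\end{defn}

Such a feedback uses finitely many gains and satisfies $\Phi(a,gx)=g\Phi(a,x)$ for all $g\in G$. For $G=\R^*$ it is homogeneous of degree one, and linear on each of finitely many polyhedral cones.

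Finally, we define the reachability matrix of a nonempty word by
\[
R_i=B_i,\qquad R_{wi}=[\,A_iR_w\ \ B_i\,].
\]
Adding $d_0,\dots,d_{|w|-1}$ to the inputs applied along $w$ changes the final state by $R_w(d_0,\dots,d_{|w|-1})$. Parts of our theorem use the following conditions, which do not involve $\Lambda$.
\begin{enumerate}
\item[(H1)] There is $r\in\N$ such that $R_{pi}\ne R_{pj}$ for all $p\in\Sigma^r$ and all twins $i,j$.
\item[(H2)] For all $l,i\in\Sigma$, $\rank R_{li}\ge2$. Moreover, for all $l\in\Sigma$ and all twins $i,j$, the vectors $R_{li}z$ and $R_{lj}z$ are linearly independent for some $z\in\R^{2m}$.
\end{enumerate}

\begin{rem}
Condition (H1) is void in the mode-dependent case. It holds with $r=0$ if the $B_i$ are pairwise distinct, and with $r=1$ under (H2). If $n\ge2$ and the $B_i$ are any fixed nonzero matrices, possibly all equal, then (H2) holds for all $(A_i)_{i\in\Sigma}$ outside a proper algebraic set. Indeed, each of its finitely many requirements fails on an algebraic set. Each can also be met, because for $B_lv\ne0$ the vectors $A_iB_lv$ and $A_jB_lv$ can be assigned freely.
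\end{rem}

\section{Main result}\label{sec:main}

A static feedback cannot tell which constraints the past of $\sigma$ places on its future, unless it has left that information in the state. The next theorem shows that a nonzero input matrix in each mode is enough to do so with everything the feedback has observed.

\begin{thm}\label{thm:main}
Let $\Sigma$ be finite, let $\Lambda\subseteq\Sigma^\omega$ be nonempty and shift-invariant, and suppose that $B_i\ne0$ for all $i\in\Sigma$. Let $0<\gamma<\lambda<1$.
\begin{enumerate}
\item[(A)] If a controller with observation memory achieves the rate $\gamma$, then for some $\theta>1$ a $\theta^\Z$-piecewise linear static feedback robustly achieves the rate $\lambda$.
\item[(B)] If (H1) holds and a controller with full memory achieves the rate $\gamma$, then the same conclusion holds.
\item[(C)] If (H2) holds and a controller with full memory achieves the rate $\gamma$, then an $\R^*$-piecewise linear static feedback robustly achieves the rate $\lambda$.
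\end{enumerate}
In particular, \eqref{eq:sys} is DFS if and only if it is DFS$_m$. Under (H1), it is IFS if and only if it is IFS$_m$.
\end{thm}

\begin{proof}
The final assertions follow from (A) and (B), since static feedbacks belong to all three classes. We prove (A), (B) and (C) together. Let $\Psi$ be the given controller and $M$ its constant in \eqref{eq:ues}. Two nonzero vectors are called \emph{separated} if they are distinct, in cases (A) and (B), or linearly independent, in case (C).

Steps 1--3 extract from $\Psi$ a finite set of memory values. Step 4 encodes them in the state space, and Step 5 defines the feedback.

\medskip\noindent\emph{Step 1: states from which the memory can be written.}
In cases (A) and (B), let $W=\R^n\setminus\{0\}$. In case (C), let $W$ be the complement in $\R^n\setminus\{0\}$ of the algebraic sets
\begin{align*}
Z_i&=\{x\mid \rank[\,A_ix\ \ B_i\,]\le1\},&&i\in\Sigma,\\
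Z_{ij}&=\{x\mid (A_ix+B_iu)\wedge(A_jx+B_ju)=0\ \text{ for all }u\},&&i,j\text{ twins}.
\end{align*}
In all cases $W$ is an open cone. We claim that
\begin{equation}\label{eq:star}
\{u\in\R^m\mid y+B_lu\notin W\}\ \text{ is a proper algebraic set, for all }y\in\R^n,\ l\in\Sigma .
\end{equation}
It suffices to check that $y+\im B_l$ is contained in none of the removed sets. For $\{0\}$ this follows from $B_l\ne0$. If $y+\im B_l\subseteq Z_i$, then $\rank B_i=1$ and $A_i\im B_l\subseteq\im B_i$, so $\rank R_{li}=1$. If $y+\im B_l\subseteq Z_{ij}$, substitute $x=y+tB_lz_1$ and $u=tz_2$ in the definition of $Z_{ij}$. The coefficient of $t^2$ gives $R_{li}z\wedge R_{lj}z=0$ for all $z=(z_1,z_2)$. Both conclusions contradict (H2), which proves \eqref{eq:star}.

By \eqref{eq:star}, for each unit vector $x$ there is $u$ with $\|u\|\le1$ and $A_ix+B_iu\in W$ for all $i$. With $E=ux^\top$, all the matrices $A_i+B_iE$ map some closed conic neighbourhood of $x$ into $W$. Select finitely many of these neighbourhoods, $D_1,\dots,D_N$, whose interiors cover the sphere, and let $E_1,\dots,E_N$ be their gains. The union of their images is a closed cone in $W$. Hence there is a closed cone $\Omega\subseteq W$ such that
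\begin{equation}\label{eq:entry}
\|E_q\|\le1,\qquad (A_i+B_iE_q)D_q\subseteq\inte\Omega\qquad\forall i\in\Sigma,\ \forall q\in\{1,\dots,N\}.
\end{equation}
For $x\ne0$, put $E(x)=E_q$, where $q$ is the least index with $x\in D_q$.

\medskip\noindent\emph{Step 2: plans.}
A \emph{plan} $\nu$ of depth $k$ is a family of nonzero states $\xi_w$, for $|w|\le k$, and of inputs $u_{w,a}$, for $|w|<k$ and $a\in\Gamma$, such that
\[
\xi_{wi}=A_i\xi_w+B_iu_{w,\pi(i)} .
\]
Here $w$ ranges over all words, admissible or not. The \emph{subplan} $\nu_w$ is the plan of depth $k-|w|$ whose states and inputs, indexed by the word $s$, are $\xi_{ws}$ and $u_{ws,a}$. A plan is \emph{regular} if
\begin{enumerate}
\item[(P1)] $\xi_w\in W$ for $|w|<k$, and $\xi_w\in\inte\Omega$ for $|w|=k$;
\item[(P2)] for $|w|\le k-2$ and twins $i,j$, either $\xi_{wi}$ and $\xi_{wj}$ are separated, or $\nu_{wi}=\nu_{wj}$.
\end{enumerate}
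Subplans of regular plans are regular.

Let $r$ be given by (H1) in case (B), and let $r=0$ otherwise. Put $L=1+\max_i(\|A_i\|+\|B_i\|)$. Since $\gamma<\lambda$, we can fix $H\ge1$ such that
\[
4ML^{r+1}\gamma^H\le\lambda^T,\qquad T:=r+H+1 .
\]
We claim that for every unit vector $x\in\Omega$ there is a regular plan of depth $T$ with
\begin{equation}\label{eq:plan}
\xi_\epsilon=x,\qquad \|\xi_w\|\le\lambda^T/2\quad\text{for all admissible }w\in\Sigma^T .
\end{equation}

Starting from $x$, apply the zero input for $r$ steps. Then run $\Psi$ for $H$ steps, treating time $r$ as the initial time. This defines states $\xi^0_w$ for $|w|\le T-1$ and inputs $u^0_{w,a}$ for $|w|\le T-2$. By shift-invariance, $\|\xi^0_w\|\le ML^r\gamma^H$ for admissible $w\in\Sigma^{T-1}$. Given $d=(d_0,\dots,d_{T-2})$, perturb these inputs in open loop:
\[
u_{w,a}=u^0_{w,a}+d_{|w|},\qquad \xi_w=\xi^0_w+R_w(d_0,\dots,d_{|w|-1})\quad(w\neq\epsilon).
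\]
We impose two requirements:
\begin{enumerate}
\item[(i)] $\xi_w\in W$ for $1\le|w|\le T-1$;
\item[(ii)] in cases (B) and (C), $\xi_{wi}$ and $\xi_{wj}$ are separated for all twins $i,j$ and $r\le|w|\le T-2$.
\end{enumerate}
They fail only on a proper algebraic set of values of $d$. For (i), vary $d_{|w|-1}$ and use \eqref{eq:star}. For (ii) in case (B), note that $R_{wi}\ne R_{wj}$, since the last $r+1$ blocks of these matrices are $R_{pi}$ and $R_{pj}$, where $p$ is the suffix of $w$ of length $r$. For (ii) in case (C), first choose $d_0,\dots,d_{|w|-1}$ so that $\xi_w\in W$, recalling that $\xi_\epsilon\in W$. Then $\xi_w\notin Z_{ij}$ provides a suitable $d_{|w|}$.

We can therefore choose $d$ satisfying (i) and (ii), and so small that distinct unperturbed states remain distinct and $\|\xi_w\|\le2ML^r\gamma^H$ for admissible $w\in\Sigma^{T-1}$. Complete the plan by $u_{w,a}=E(\xi_w)\xi_w$ for $|w|=T-1$. Then (P1) and \eqref{eq:plan} follow from \eqref{eq:entry} and the choice of $H$.

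To check (P2), suppose that $i,j$ are twins, $|w|\le T-2$, and $\xi_{wi},\xi_{wj}$ are not separated. By (ii), we are in case (A), or in case (B) with $|w|<r$. Thus $\xi_{wi}=\xi_{wj}$, and so $\xi^0_{wi}=\xi^0_{wj}$. In case (A), induction on $|s|$ shows that the words $wis$ and $wjs$ generate the same sequences of labels and of unperturbed states. In case (B), they lead to the same unperturbed state at time $r$, and their modes agree from then on. In both cases $u^0_{wis,a}=u^0_{wjs,a}$ whenever these inputs are defined. The perturbation depends only on time, and the last input depends only on the state. Hence $\nu_{wi}=\nu_{wj}$, and the claim is proved.

\medskip\noindent\emph{Step 3: a finite set of memory values.}
Let $\nu$ be a regular plan of depth between $1$ and $T$, and write $\xi=\xi_\epsilon$. Put $\nu\cdot i=\nu_i$ if the depth is at least $2$. If the depth is $1$, put $\nu\cdot i=\bot$, a symbol that stands for ``restart''.

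Choose $v_\nu\in\R^m$ such that, for every $i$, the vector $B_iv_\nu$ is nonzero and, in case (C), linearly independent of $\xi_i$. This excludes only finitely many proper subspaces of $\R^m$, because $B_i\ne0$ and, in case (C), $\rank[\,\xi_i\ \ B_i\,]=\rank[\,A_i\xi\ \ B_i\,]\ge2$. Define
\[
K_{\nu,a}(t)=\frac{(u_{\epsilon,a}+tv_\nu)\,\xi^\top}{\|\xi\|^2},\qquad
y^\nu_i(x,t)=\big(A_i+B_iK_{\nu,\pi(i)}(t)\big)x ,
\]
so that $y^\nu_i(\xi,0)=\xi_i$. The parameter $t$ will be used to write the memory.

Set $C_\bot=\Omega$. By induction on the depth, assign to each such $\nu$ a number $t_\nu>0$ and a closed cone $C_\nu$ with $\xi\in\inte C_\nu$, such that for all $x\in C_\nu$, $t\in[0,t_\nu]$ and $i\in\Sigma$:
\begin{enumerate}
\item[(N1)] $y^\nu_i(x,t)\in\inte C_{\nu\cdot i}$;
\item[(N2)] $\|y^\nu_i(x,t)\|<2^{1/T}\,(\|\xi_i\|/\|\xi\|)\,\|x\|$;
\item[(N3)] $\xi^\top x\ne0$ and, in case (C), $y^\nu_i(x,t)\wedge B_iv_\nu\ne0$;
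\item[(N4)] $y^\nu_i(x,t)$ and $y^\nu_j(x,t)$ are separated whenever $i,j$ are twins and $\nu\cdot i\ne\nu\cdot j$.
\end{enumerate}
This is possible because these conditions are open, are invariant under scaling of $x$, and hold at $(\xi,0)$.

By compactness, finitely many regular plans satisfying \eqref{eq:plan} have cones whose interiors cover $\Omega$. Call them \emph{roots}. Let $Q$ be the finite set of their subplans of positive depth, including the roots, and let $t_0=\min_{\nu\in Q}t_\nu$.

\medskip\noindent\emph{Step 4: colouring the state space.}
By (N1) and compactness, the ratios $\|y^\nu_i(x,t)\|/\|x\|$ are bounded above and away from zero for $\nu\in Q$, $x\in C_\nu$ and $t\in[0,t_0]$. In cases (A) and (B), choose $\theta>1$ larger than all the corresponding ratios $\|y^\nu_i(x,t)\|/\|y^\nu_j(x,t)\|$, and let $G=\theta^\Z$. In case (C), let $G=\R^*$. In all cases the two vectors in (N4) lie on different $G$-orbits. The formula
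\[
\rho(x,y)=\min_{g\in G}\left(\Big\|\frac{x}{\|x\|}-\frac{gy}{\|gy\|}\Big\|+\Big|\log\frac{\|x\|}{\|gy\|}\Big|\right)
\]
makes the set of orbits in $\R^n\setminus\{0\}$ a compact metric space. The value of $\rho$ is unchanged when both arguments are multiplied by the same nonzero scalar.

After decreasing $t_0$ if necessary, there is $\kappa>0$ such that, for all $\nu\in Q$, $x\in C_\nu$ and $t,t'\in[0,t_0]$,
\begin{align}
\rho\big(y^\nu_i(x,t),y^\nu_j(x,t)\big)&\ge\kappa&&\text{for twins $i,j$ with }\nu\cdot i\ne\nu\cdot j,\label{eq:sep}\\
\rho\big(y^\nu_i(x,t),y^\nu_i(x,t')\big)&\ge\kappa|t-t'|&&\text{for all }i\in\Sigma.\label{eq:speed}
\end{align}
To see this, take $\|x\|=1$. Inequality \eqref{eq:sep} follows from compactness. The two points $y,y'$ in \eqref{eq:speed} satisfy $y'-y=(t'-t)b$, where $b=(\xi^\top x/\|\xi\|^2)B_iv_\nu$. In cases (A) and (B), $\|b\|$ is bounded above and, by (N3), away from zero. Moreover, $\rho(y,y')$ is comparable to $\|y-y'\|/\|y\|$ when this ratio is small. In case (C), $\rho(y,y')$ is at least the sine of the angle between $y$ and $y'$. This sine equals $|t-t'|\,\|y\wedge b\|/(\|y\|\|y'\|)$, and $\|y\wedge b\|$ is bounded away from zero by (N3).

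Let $h$ be the reciprocal of a large integer. Divide the faces of the cube $\{\|x\|_\infty=1\}$ into closed $(n-1)$-dimensional cubes $F$ of side $h$. In case (C), the \emph{cells} are the sets $G\cdot F$. In cases (A) and (B), they are the sets
\[
G\cdot\{sz\mid z\in F,\ \theta^{lh}\le s\le\theta^{(l+1)h}\},\qquad l=0,\dots,h^{-1}-1 .
\]
A point lying in several cells is assigned to the first one in a fixed order. This gives a finite partition of $\R^n\setminus\{0\}$ into $G$-invariant sets. It is a uniform grid in the coordinates $x/\|x\|_\infty$ and, in cases (A) and (B), $\log\|x\|_\infty$, and these coordinates are locally bi-Lipschitz for $\rho$. Hence, for a constant $c_1$ independent of $h$, there are at most $c_1h^{-n}$ cells, each of $\rho$-diameter at most $c_1h$. Fix a point $x_P$ in each cell $P$.

There is a constant $c_2$ such that, for all small $h$,
\begin{equation}\label{eq:lip}
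\rho\big(y^\nu_i(x,t)+e,\ y^\nu_i(x_P,t)\big)\le c_2h
\end{equation}
whenever $\nu\in Q$, $x\in P\subseteq C_\nu$, $t\in[0,t_0]$ and $\|e\|\le h\|x\|$. Indeed, after multiplying $(x,e)$ by an element of $G$, we have $\|x-x_P\|=O(h)\|x_P\|$. The maps $y^\nu_i(\cdot,t)$ are linear and uniformly bounded, and $\|y^\nu_i(x_P,t)\|/\|x_P\|$ is bounded away from zero, which gives \eqref{eq:lip}.

Let $U^\nu_i(P,t)$ be the closed $\rho$-ball of radius $c_2h$ centred at $y^\nu_i(x_P,t)$. Since the grid is uniform, this ball meets at most $c_3$ cells, with $c_3$ independent of $h$.

\smallskip\noindent\textbf{Claim.} \emph{For all small $h$, there is a map $\chi$ from the cells to $Q\cup\{\bot\}$ with the following property. For every $\nu\in Q$, every cell $P\subseteq C_\nu$ and every $a\in\Gamma$, there is $t=t(P,\nu,a)\in[0,t_0]$ such that}
\begin{equation}\label{eq:write}
\chi(P')=\nu\cdot i\quad\text{for all }i\in\pi^{-1}(a)\text{ and all cells }P'\text{ meeting }U^\nu_i(P,t).
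\end{equation}

To prove the claim, choose the colours $\chi(P')$ independently and uniformly at random. Put $\eta=(c_1+2c_2)h$, so that two balls of radius $c_2h$ whose centres are more than $\eta$ apart meet no common cell. Take $h$ so small that $\eta<\kappa$ and $2\eta<\kappa\sqrt h$. Fix $(P,\nu,a)$, and call the integer multiples of $\sqrt h$ in $[0,t_0]$ \emph{candidates}. There are at least $t_0/\sqrt h$ of them.

For a given candidate, \eqref{eq:write} prescribes the colours of at most $c_3|\Sigma|$ cells. By \eqref{eq:sep}, no cell receives two different prescriptions. Thus \eqref{eq:write} holds with probability at least $p=(|Q|+1)^{-c_3|\Sigma|}$, which does not depend on $h$.

Say that two candidates $t,t'$ \emph{interfere} if $\rho(y^\nu_i(x_P,t),y^\nu_j(x_P,t'))\le\eta$ for some $i,j\in\pi^{-1}(a)$. For given $t,i,j$, at most one candidate $t'$ satisfies this inequality, by \eqref{eq:speed} and $2\eta<\kappa\sqrt h$. So each candidate interferes with at most $|\Sigma|^2$ candidates, itself included. A greedy selection gives at least $t_0/(|\Sigma|^2\sqrt h)$ candidates, no two of which interfere. For these, the events \eqref{eq:write} concern disjoint sets of cells and are independent.

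Summing over all triples $(P,\nu,a)$, the probability that $\chi$ lacks the required property is at most
\[
c_1h^{-n}\,|Q|\,|\Gamma|\,(1-p)^{t_0/(|\Sigma|^2\sqrt h)} .
\]
This tends to $0$ as $h\to0$, which proves the claim.

\medskip\noindent\emph{Step 5: the static feedback.}
Fix $h$ so small that \eqref{eq:lip} and the claim hold, together with the following properties, in which $i\in\Sigma$ and $\|e\|\le h\|x\|$ are arbitrary.
\begin{enumerate}
\item[(S1)] Every cell lies in some $D_q$. Every cell that meets $\Omega$ lies in $C_\nu$ for some root $\nu$.
\item[(S2)] If $x\in D_q$, then $(A_i+B_iE_q)x+e\in\Omega$.
\item[(S3)] If $\nu\in Q$, $x\in C_\nu$ and $t\in[0,t_0]$, then the cell of $y^\nu_i(x,t)+e$ lies in $C_{\nu\cdot i}$, and (N2) holds with $y^\nu_i(x,t)+e$ in place of $y^\nu_i(x,t)$.
\end{enumerate}
Property (S1) follows from the Lebesgue number lemma. Properties (S2) and (S3) follow by compactness from \eqref{eq:entry}, (N1) and (N2).

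We define the \emph{active plan} of a cell $P$, and of its points, as follows.
\begin{itemize}
\item If $\chi(P)\in Q$ and $P\subseteq C_{\chi(P)}$, the active plan is $\chi(P)$.
\item Otherwise, if $P$ meets $\Omega$, it is a fixed root $\nu$ with $P\subseteq C_\nu$.
\item Otherwise, $P$ has no active plan, and we fix $q$ with $P\subseteq D_q$.
\end{itemize}
Set $\Phi(a,0)=0$ and, for $x\in P$,
\[
\Phi(a,x)=\begin{cases}
K_{\nu,a}\big(t(P,\nu,a)\big)\,x&\text{if $P$ has active plan }\nu,\\
E_qx&\text{if $P$ has no active plan.}
\end{cases}
\]
This feedback is static and $G$-piecewise linear.

Consider a closed-loop trajectory with $\sigma\in\Lambda$ and disturbances $\|e(k)\|\le h\|x(k)\|$. If $x(0)=0$, the trajectory stays at $0$, so let $x(0)\ne0$. If $x(0)$ has no active plan, then $x(1)\in\Omega$ by (S2), and $x(1)$ has one.

Suppose that $x(k)$ has active plan $\nu$ and that $\sigma(k)=i$. By \eqref{eq:lip} and \eqref{eq:write}, the cell of $x(k+1)$ has colour $\nu\cdot i$. By (S3), it lies in $C_{\nu\cdot i}$. Its active plan is therefore $\nu_i$ if $\nu$ has depth at least $2$, and a root if $\nu$ has depth $1$. Consequently, whatever the colour of $x(0)$, a root is active at some time $k_0\le T+1$, and then at all times $k\in k_0+T\N$.

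Let $\nu$ be the root active at such a time $k$, and let $w=\sigma(k)\cdots\sigma(k+T-1)$. This word is admissible. The plans active at times $k,\dots,k+T-1$ are the subplans of $\nu$ indexed by the proper prefixes of $w$. Multiplying the $T$ norm bounds in (S3) and using \eqref{eq:plan}, we get
\[
\|x(k+T)\|\le2\,\frac{\|\xi_w\|}{\|\xi_\epsilon\|}\,\|x(k)\|\le\lambda^T\|x(k)\| .
\]
Since $\Phi$ uses finitely many gains, there is $L_1\ge1$ such that $\|x(k+1)\|\le L_1\|x(k)\|$ at every step of every trajectory. At most $2T$ of the first $k$ steps lie outside the complete blocks just considered. Hence
\[
\|x(k)\|\le(L_1/\lambda)^{2T}\lambda^k\|x(0)\|\qquad\forall k\in\N ,
\]
and $\Phi$ robustly achieves the rate $\lambda$, with $\delta=h$.
\end{proof}

Although the feedback reads its memory from the position of the state, it does not need exact measurements. It tolerates perturbations of the kind studied by \citet{KT05}.

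\begin{cor}[Measurement errors]
Let $\Phi$ be a feedback given by Theorem~\ref{thm:main}. There is $\delta'>0$ such that the rate $\lambda$ is still achieved by $u(k)=\Phi(\pi(\sigma(k)),x(k)+e'(k))$, uniformly over all measurement errors $e'(k)$ and disturbances $e(k)$ of norm at most $\delta'\|x(k)\|$.
\end{cor}

\begin{proof}
Let $\delta'\le1/2$. The measured state $z=x+e'$ obeys the closed loop without measurement errors, with disturbance $e(k)-A_{\sigma(k)}e'(k)+e'(k+1)$. Since $\Phi$ uses finitely many gains, $\|x(k+1)\|$ is at most a constant times $\|x(k)\|$. This disturbance therefore has norm $O(\delta')\|z(k)\|$. For small $\delta'$, robustness applies to $z$, whose norm is comparable to that of $x$.
\end{proof}

For constant signals, the assumptions on the matrices disappear. Thus the need for dynamic feedback found by \citet{SHW26} arises only for infinite families.

\begin{cor}[Simultaneous stabilization]\label{cor:sim}
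Let $(A_i,B_i)$, $i\in\Sigma$, be a finite family and let $\lambda\in(0,1)$. Suppose that for each $i$ there is $F_i$ such that $A_i+B_iF_i$ has spectral radius less than $\lambda$. Then, for some $\theta>1$, a single $\theta^\Z$-piecewise linear feedback $u=\Phi(x)$ robustly achieves the rate $\lambda$ for each of the systems $x^+=A_ix+B_iu$.
\end{cor}

\begin{proof}
Pairs with $B_i=0$ satisfy the conclusion for any feedback, so we discard them. If none remains, take $\Phi=0$. Otherwise, let $\Lambda$ consist of the constant signals, and let $\pi$ be constant. Choose $\gamma<\lambda$ larger than all the spectral radii.

Order the modes. At time $k$, apply $u(k)=F_{j(k)}x(k)$, where $j(k)$ is the first mode consistent with all the transitions observed so far (and $u(k)=0$ if there is none). This is a controller with observation memory, since past inputs can be recomputed from past states. The true mode is always consistent and $j(k)$ is nondecreasing, so $j(k)$ changes fewer than $|\Sigma|$ times. If $j(k+1)=j(k)=j$, then $x(k+1)=(A_j+B_jF_j)x(k)$. Each remaining step multiplies the norm by a bounded factor. The controller thus achieves the rate $\gamma$, and Theorem~\ref{thm:main}(A) applies.
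\end{proof}

Some systems with a zero input matrix can be treated by grouping time steps. The following case arises in networked control.

\begin{cor}[Packet losses]
Let $\Sigma=\{0,1\}$, $(A_0,B_0)=(A,0)$ and $(A_1,B_1)=(A,B)$, where $A$ has spectral radius greater than $1$. For every nonempty shift-invariant $\Lambda$, system \eqref{eq:sys} is DFS$_m$ if and only if it is IFS.
\end{cor}

\begin{proof}
Clearly IFS implies DFS$_m$. Conversely, suppose that a mode-dependent controller with full memory satisfies \eqref{eq:ues}. Let $z^*A=\mu z^*$ with $z\neq0$ and $|\mu|>1$. Then $z^*B\ne0$, since otherwise $z^*x(k)=\mu^kz^*x(0)$. Also, $|\mu|^s\le\|A^s\|\le M$ whenever the word $0^s$ is admissible. Hence runs of zeros have length at most some $\ell$.

Cut each signal of $\Lambda$ that starts with $1$ into words $10^s$, $0\le s\le\ell$. Sampling at the start of these words gives a system with modes $(A^{s+1},A^sB)$ and a nonempty shift-invariant constraint. The given controller induces a mode-independent controller with full memory for the sampled system, because the current original mode is always $1$ at sampling times and the skipped states can be recomputed. It achieves the rate $\gamma$.

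Since $z^*A^sB=\mu^sz^*B$, the new input matrices are nonzero and pairwise distinct. Theorem~\ref{thm:main}(B) gives a static feedback $\Phi$ with finitely many gains that achieves a rate $\lambda<1$ for the sampled system. Apply $u=\Phi(x)$ to the original system, where the input has no effect in mode $0$. At most $\ell$ steps precede the first sample, and consecutive samples are at most $\ell+1$ steps apart. Hence $\Phi$ achieves the rate $\lambda^{1/(\ell+1)}$.
\end{proof}

For $\Lambda=\Sigma^\omega$, the equivalences of \citet{ADG26} need neither $B_i\ne0$ nor (H1). The next examples show that the assumptions of Theorem~\ref{thm:main} on the modes cannot be omitted for general constraints.

\begin{exmp}[Zero input matrices]
Let $n=2$ and $m=1$, with four modes
\[
o:\ x^+=x,\qquad c:\ x^+=(x_1,u),\qquad p_\pm:\ x^+=(2x_1\pm x_2,\,0).
\]
Let $\Lambda$ consist of all shifts of infinite concatenations of the words $cp_+$ and $ocp_-$. In mode $c$, apply $u=2x_1$ if the previous mode was $o$, and $u=-2x_1$ otherwise. The state vanishes within five steps, so the system is DFS$_m$. A static feedback applies the same input $u$ in mode $c$ for both words, because $o$ leaves the state unchanged. Since $\max_\pm|2x_1\pm u|\ge2|x_1|$, one of the two words always at least doubles $|x_1|$. The system is not DFS.
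\end{exmp}

\begin{exmp}[Indistinguishable modes]
Consider two identical modes $c_+,c_-$ given by $x^+=(x_1,u)$, and two modes $p_\pm$ given by $x^+=(2x_1\pm u,\,0)$. All input matrices are nonzero, but (H1) fails for constant $\pi$. Let $\Lambda$ consist of all shifts of infinite concatenations of $c_+p_+$ and $c_-p_-$. Applying $u=\mp2x_1$ after $c_\pm$, and $u=0$ otherwise, brings the state to zero within three steps. The system is thus IFS$_m$. Under a mode-independent static feedback, $c_+$ and $c_-$ lead to the same state, so one of the two words at least doubles $|x_1|$. The system is not IFS.
\end{exmp}

\begin{exmp}[Continuity and homogeneity]
Corollary~\ref{cor:sim} gives a static feedback that stabilizes both scalar systems $x^+=2x\pm u$. No continuous $\Phi$ does so. Indeed, each map $f_\pm(x)=2x\pm\Phi(x)$ would have no positive fixed point, so $f_\pm(x)-x$ would have constant sign on $(0,\infty)$. Convergence forces this sign to be negative, contradicting $f_+(x)+f_-(x)=4x$. A homogeneous map of degree one on $\R$ is linear, hence continuous. So (H2) cannot be replaced by (H1) in Theorem~\ref{thm:main}(C).
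\end{exmp}

\begin{exmp}[Infinitely many modes]
The following is a variant of \citet[Lemma~16]{SHW26} with nonzero input matrices. Let $x^+=ax+u$, with $a\in[-1,1]$ unknown and constant. A controller with observation memory identifies $a$ in one step and brings the state to zero in the next. Consider a static feedback, and write $f(x)=\Phi(x)/x$ for $x\ne0$. If $f(x)\in[0,2]$ for some $x$, then $x$ is a fixed point for $a=1-f(x)$. Otherwise, for $a=-1$, the quantity $|x(k)|$ increases along every nonzero trajectory. No static feedback stabilizes the family.
\end{exmp}

\begin{rem}
Under its assumptions, Theorem~\ref{thm:main} shows that memory does not improve the infimum of the achievable decay rates. It does not preserve the constant $M$, and it gives no explicit bound on the number of cells or on the margin $\delta$. In our construction this margin is the mesh of the grid, which may be very small. Controllers with memory may therefore remain much simpler, and more tolerant to noise, than their static replacements.
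\end{rem}

\section{Conclusion}\label{sec:conc}

We have studied whether memory helps to stabilize a switched linear system whose switching is constrained. With finitely many modes and nonzero input matrices, a robust static piecewise linear feedback approaches the decay rate of any controller that remembers its observations, for every shift-invariant constraint. Knowledge of the past modes gives no further advantage under a distinguishability condition, and generic rank conditions allow the feedback to be homogeneous.

Open questions include the least number of linear pieces that such a feedback needs, the largest robustness margin it can have, and an exact description of the systems with unactuated modes for which memory can be removed.

\end{document}
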